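\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{An integral test for the rates of Hodges--Lehmann type minimizers of $U$-processes under a H\"older condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferger showed that the limit laws of minimizers of non-degenerate convex $U$-processes are those of Smirnov, with normalizing sequences that may be much smaller than $n^{-1/2}$. We study how small they can be if the observations are real and have a $\beta$-H\"older distribution function, $0<\beta<1$. The loss is convex and Lipschitz with a unique minimum. It is applied to a symmetric kernel of degree $l$ whose partial derivatives are uniformly continuous and lie between two positive constants. The main example is the Hodges--Lehmann estimator. For $l\le2$ the rate $n^{-1/(2\beta)}$ is attained. For $l\ge3$ it never is, and $(n^{-1/2}\log^\kappa n)^{1/\beta}$ is attainable if and only if $\kappa>l-1$. This is a case of an integral test, which is exact for all products of a power $n^{-\rho}$, $\rho>1/2$, with powers of iterated logarithms. The lower bound comes from an endpoint inequality for concentration functions. In particular, the sum of three i.i.d.\ variables with a $\beta$-H\"older distribution function has concentration function $o(t^\beta)$ as $t\downarrow0$.
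\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $P$ on a closed interval $S\subseteq\R$, and put $\bX=(X_1,\ldots,X_l)$. A convex function $\phi:\R\to\R$ and a symmetric kernel $k:S^l\to\R$ generate the $U$-process
\[
U_n(t)=\binom nl^{-1}\sum_{1\le i_1<\ldots<i_l\le n}\phi\big(t-k(X_{i_1},\ldots,X_{i_l})\big),\qquad t\in\R .
\]
We write $m_n$ for any measurable minimizer of $U_n$. It estimates a zero $m$ of the increasing function
\[
V(t)=\EE[\varphi(t-k(\bX))],
\]
where $\varphi=D^+\phi$ is the right derivative. If $\phi(t)=|t|/2$ and $k$ is the arithmetic mean, then $m_n$ is a median of all averages of $l$ observations. This is the \emph{Hodges--Lehmann estimator of degree $l$}.

Fix $\beta\in(0,1)$. We call the triple $(P,k,\phi)$ \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(C1)] $P\in\mathcal P_\beta$, which means that $P(I)\le C|I|^\beta$ for some constant $C$ and all intervals $I$.

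Thus the distribution function is $\beta$-H\"older. The law $P$ may be singular or have an unbounded density.
\item[(C2)] The kernel $k$ is symmetric and differentiable. Its partial derivatives are uniformly continuous and satisfy $0<\inf\partial_ik\le\sup\partial_ik<\infty$.
\item[(C3)] The loss $\phi$ is convex and has its only minimum at $0$. Either $\phi$ is Lipschitz or $S$ is bounded.
\end{itemize}
For an admissible triple, $\varphi(t-k(\bX))$ is bounded for each $t$. By Lemma \ref{LA3} in the appendix, $V$ is continuous and has a zero, and
\[
\zeta=\operatorname{Var}\,\EE[\varphi(m-k(\bX))\mid X_1]>0 .
\]
Hence the assumptions (A0)--(A4) of Ferger \cite{Ferger} are satisfied. His Theorem 1 and Section 4 then give the following result. Let $(a_n)$ be a positive null sequence, let $\sigma^2=l^2\zeta$, and let $\Phi$ be the standard normal distribution function. If
\begin{equation}\label{ferger}
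\sqrt n\,V(m+a_nx)\to\delta(x)\in[-\infty,\infty]\qquad\text{for all }x\neq0,
\end{equation}
then $\PP((m_n-m)/a_n\le x)\to\Phi(\delta(x)/\sigma)$ at every continuity point of the limit. He also proves a converse, and shows that every limit distribution other than the point mass at $0$ lies in one of the four classes of Smirnov \cite{Smirnov}. The fourth class consists of two-point laws. The other three can be written as
\begin{equation}\label{H}
H(x)=\begin{cases}\Phi(-c_-|x|^\alpha),&x<0,\\ \Phi(c_+x^\alpha),&x>0,\end{cases}
\end{equation}
where $\alpha>0$ and $c_-,c_+\in(0,\infty]$ are not both infinite. Exponents $\alpha<1$ go with convergence faster than $n^{-1/2}$.

Condition (\ref{ferger}) concerns the distribution of $k(\bX)$. For the sample median this distribution can be prescribed at will. For the Hodges--Lehmann estimator it is a rescaled convolution power, and (\ref{ferger}) does not tell us which sequences $(a_n)$ really occur. A first restriction comes from the concentration function
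\[
Q(t)=\sup_{x\in\R}\PP(x\le k(\bX)\le x+t).
\]
Conditioning on $X_2,\ldots,X_l$ gives $Q(t)=O(t^\beta)$, and therefore $a_n$ cannot be of smaller order than $n^{-1/(2\beta)}$ (Lemma \ref{rateQ}). For $l=1$ and $l=2$ this bound is attained (Examples \ref{ex1} and \ref{ex2}). Our main result shows that from $l=3$ on there is a further obstruction, and determines its size.

For $x\ge1$ put $\log^{(0)}x=x$ and $\log^{(q+1)}x=\max\{1,\log(\log^{(q)}x)\}$.

\begin{theorem}\label{main}
Let $0<\beta<1$ and $l\ge3$. Every admissible triple satisfies
\begin{equation}\label{never}
n^{1/(2\beta)}|m_n-m|\to\infty\quad\text{in probability}.
\end{equation}
Moreover, let
\begin{equation}\label{scale}
a_n=n^{-1/(2\alpha)}\prod_{i=1}^p\big(\log^{(i)}n\big)^{\kappa_i}
\end{equation}
with $0<\alpha<1$, $p\in\N$ and $\kappa_1,\ldots,\kappa_p\in\R$. Then the following statements are equivalent.
\begin{itemize}
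\item[(1)] For some admissible triple of degree $l$ one has $m_n-m=O_\PP(a_n)$.
\item[(2)] For every $H$ as in (\ref{H}) with exponent $\alpha$ there is an absolutely continuous $P\in\mathcal P_\beta$ with compact support such that, for the Hodges--Lehmann estimator of degree $l$, the law of $(m_n-m)/a_n$ converges to $H$.
\item[(3)] The sequence $(a_n)$ satisfies
\begin{equation}\label{test}
\sum_{n=1}^\infty\frac1n\big(\sqrt n\,a_n^\beta\big)^{-1/(l-1)}<\infty .
\end{equation}
\end{itemize}
\end{theorem}

In particular, the rate $(n^{-1/2}\log^\kappa n)^{1/\beta}$ is possible exactly for $\kappa>l-1$. If a sequence (\ref{scale}) passes the test, then Ferger's list of limits with exponent $\alpha$ cannot be shortened, even for the Hodges--Lehmann estimator alone. If it fails the test, then no admissible loss or kernel gives even tightness. For sequences outside the scale (\ref{scale}), Theorems \ref{lower} and \ref{constr} give a necessary and a sufficient condition, which are close but do not coincide.

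The lower bound rests on an inequality for the numbers
\[
\omega_j=\big(2^{j\beta}Q(2^{-j})\big)^{1/(l-1)},\qquad j\in\N_0 .
\]
The estimate $Q(t)=O(t^\beta)$ says that they are bounded. In fact they are almost summable.

\begin{theorem}\label{conc}
Let $0<\beta<1$ and $l\ge3$, and assume (C1) and (C2). For every $q\in\N$ there is a constant $C_q=C_q(P,k,\beta,l)$ such that
\[
\sum_{j\in J}\omega_j\le C_q\log^{(q)}(\#J)\qquad\text{for all finite non-empty }J\subset\N_0 .
\]
\end{theorem}

The exponent $1/(l-1)$ in the definition of $\omega_j$ cannot be lowered, and the right side cannot be replaced by a constant. See Remark \ref{rem} and Example \ref{ex4}.

The estimator of degree two is due to Hodges and Lehmann \cite{HL}. For the square-root theory of general $U$-quantiles we refer to Serfling \cite{Serfling} and Arcones \cite{Arcones}. Other rates were obtained by Smirnov \cite{Smirnov} for quantiles, by Knight \cite{Knight} for $L_1$ regression and by Ferger \cite{Ferger} in the present setting.

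The results closest to Theorem \ref{conc} belong to fractal geometry. For Ahlfors regular measures, which satisfy (C1) together with a matching lower bound, Dyatlov and Zahl \cite{DZ} and Cladek and Tao \cite{CT} improve the trivial bound on the additive energy by a power of the scale. Rossi and Shmerkin \cite{RS} obtain power gains for all uniformly perfect measures, using the inverse theorem of Shmerkin \cite{Sh}. Their Example 4.4 already contains a difference between two and three summands: for a symmetric Ahlfors regular measure, the H\"older exponent is unchanged by the double convolution and increased by the triple one. They also point out that for general measures convolution need not increase the $L^q$ dimensions. Theorem \ref{conc} assumes only the upper bound (C1), where no power gain is possible, and it allows nonlinear kernels. We know of no earlier improvement on the order $O(t^\beta)$ under (C1) alone.

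Two ideas in its proof come from the same field. We spread a bound on entropy over the dyadic scales, as do Hochman and Shmerkin \cite{HS} and Hochman \cite{Hochman}. We also pass to blow-ups that are symmetric about the points of their support, as in the tangent measure arguments of Mattila \cite{Mattila}. Here the symmetry arises because a cycle through three coordinates on a level set of $k$ reverses orientation.

Section 2 contains the proof of Theorem \ref{conc}. In Section 3 we turn it into a lower bound for normalizing sequences. Section 4 constructs distributions with prescribed limit and rate, and completes the proof of Theorem \ref{main}. Section 5 gives examples, including the degrees one and two. Three technical lemmas are proved in Section 6 (Appendix).

\section{Proof of Theorem \ref{conc}}

In this section $C$ denotes constants that depend only on $P,k,\beta,l$. Given an interval $I$ and fixed values of $l-1$ coordinates, the set of values of the remaining coordinate for which $k\in I$ is called a \emph{slice}. By (C1) and (C2) there is $M\ge1$ with two properties. First, $P([x-r,x+r])\le Mr^\beta$ for all $x$ and $r>0$. Second, every slice is an interval of length at most $M|I|$ and of $P$-measure at most $M|I|^\beta$.

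Fix $j\in\N_0$ and a closed interval $I_j$ of length $2^{-j}$ with $\PP(k(\bX)\in I_j)\ge Q(2^{-j})/2$. For a Borel set $A\subseteq S$ put
\[
\Gamma(A)=\{\bx\in A^l:k(\bx)\in I_j\},\qquad e(A)=\big(M^{-1}2^{j\beta}P^l(\Gamma(A))\big)^{1/(l-1)} .
\]
Then $0<\omega_j\le Ce(S)$, and Fubini's theorem gives $e(A)\le P(A)$. If $e(A)>0$, define
\[
\Lambda(A)=2+\log_2\frac{P(A)}{e(A)}\ge2 .
\]
In that case let $\nu=P(\cdot\mid A)$, and let $\bY=(Y_1,\ldots,Y_l)$ have the exchangeable law $P^l(\cdot\mid\Gamma(A))$. Integrating over one slice shows that any $l-1$ coordinates of $\bY$ have a joint $\nu^{l-1}$-density bounded by
\begin{equation}\label{dens}
\frac{M2^{-j\beta}P(A)^{l-1}}{P^l(\Gamma(A))}=\Big(\frac{P(A)}{e(A)}\Big)^{l-1}\le2^{l\Lambda(A)} .
\end{equation}

Put $\gamma=\frac12\min\{\beta,1-\beta\}$ and
\[
\theta^A_s(x)=2^{s\beta}P\big(A\cap[x-2^{-s},x+2^{-s}]\big)\le M,\qquad s\in\Z .
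\]
We call $s$ a \emph{peak of $A$ at $x$} if $\theta^A_s(x)>0$ and
\[
\theta_t^A(x)\le2^{\gamma|t-s|}\theta_s^A(x)\qquad\text{for all }t\in\Z .
\]
The following bound is the only step that uses $l\ge3$.

\begin{proposition}\label{peaks}
If $e(A)>0$, then the expected number of peaks of $A$ at $Y_1$ that lie in $\{0,\ldots,j\}$ is at most $C_*\Lambda(A)$. The constant $C_*$ does not depend on $j$ or $A$.
\end{proposition}

The proof needs some terminology. The \emph{cells of level} $s\in\N_0$ are the intervals of the two grids
\[
2^{-s}[i,i+1)\quad\text{and}\quad\tfrac13+2^{-s}[i,i+1),\qquad i\in\Z .
\]
At level $s$ the endpoints of one grid have distance at least $2^{-s}/3$ from those of the other. Consequently,
\begin{equation}\label{third}
\text{for every $x$, some cell of level $s$ contains }\big(x-2^{-s}/6,\;x+2^{-s}/6\big).
\end{equation}
Let $s\ge L\ge1$ be integers. Two probability measures $\rho$ and $\nu$ are said to \emph{$L$-agree at $(x,s)$} if every cell $D\ni x$ with level in $[s-L,s]$ satisfies $\rho(D)\nu(D)>0$ and
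\begin{equation}\label{agree}
\sum_{D'}\big|\rho(D'\mid D)-\nu(D'\mid D)\big|\le1/L .
\end{equation}
The sum runs over the subcells of $D$ of level $s+L$ in the same grid.

We write $\nu^{x,s}$ for the image of $\nu$ under $y\mapsto2^s(y-x)$. The notation $\mu_L\rightsquigarrow\mu$ means that $\mu$ is a non-zero Radon measure and that $c_L\mu_L\to\mu$ vaguely for suitable $c_L>0$. Such a limit is unique up to a positive factor. Finally, $\KL$ denotes relative entropy.

Two facts are proved in the appendix. The expected number of scales without agreement is bounded by a multiple of the relative entropy (Lemma \ref{LA1}). Measures that $L$-agree, with $L\to\infty$, have the same blow-ups (Lemma \ref{LA2}).

\begin{proof}[Proof of Proposition \ref{peaks}]
Write $\Lambda=\Lambda(A)$ and $\Gamma=\Gamma(A)$.

\emph{Step 1: Few scales are exceptional.} Let $\bx\in\Gamma$ and let $a,b\in\{1,2,3\}$ be distinct. Consider the pairs $(y_a,y_b)$ for which $\bx$ stays in $\Gamma$ when $x_a,x_b$ are replaced by $y_a,y_b$. Let $\Pi^\bx_{ab}$ be $\nu\otimes\nu$ conditioned on this set, provided the set has positive measure. This is a version of the conditional law of $(Y_a,Y_b)$ given the other coordinates. Denote its first marginal by $\rho^\bx_{ab}$, so that its second marginal is $\rho^\bx_{ba}$. Let $\pi$ be the law of $Y_1$. The chain rule for relative entropy and (\ref{dens}), applied to $(Y_i)_{i\ne b}$, give
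\begin{equation}\label{KLbound}
\EE\,\KL(\rho^\bY_{ab}\|\nu)\le l\Lambda,\qquad\KL(\pi\|\nu)\le l\Lambda .
\end{equation}

Let $s\ge L\ge1$. Call $\bx\in\Gamma$ \emph{good at $s$} if, for all six pairs $(a,b)$, the measure $\rho^\bx_{ab}$ is defined and $L$-agrees with $\nu$ at $(x_a,s)$. Call it \emph{very good at $s$} if in addition
\begin{itemize}
\item[(i)] $\pi$ and $\nu$ $L$-agree at $(x_1,s)$, and
\item[(ii)] $\PP(\bY\text{ is not good at }s\mid Y_1\in D)\le1/L$ for every cell $D\ni x_1$ with level in $[s-L,s]$.
\end{itemize}
Apply Lemma \ref{LA1} to $\pi$, and to each $\rho_{ab}^\bY$ conditionally on the coordinates outside $\{a,b\}$. By (\ref{KLbound}), the expected number of $s\ge L$ at which $\bY$ is not good or violates (i) is at most $C(L)\Lambda$. By Markov's inequality, $\bY$ violates (ii) at $s$ with probability at most $2(L+1)L\,\PP(\bY\text{ is not good at }s)$. Hence, with a larger $C(L)$,
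\begin{equation}\label{fewbad}
\sum_{s\ge L}\PP(\bY\text{ is not very good at }s)\le C(L)\Lambda .
\end{equation}

We claim that some $L$, independent of $j$ and $A$, has the following property: if $L\le s\le j-L$ and $\bx$ is very good at $s$, then $s$ is not a peak of $A$ at $x_1$. By (\ref{fewbad}) the expected number of peaks is then at most $2L+C(L)\Lambda$, which proves the proposition.

Suppose the claim fails. For each $L$ choose a counterexample $j,A,s,\bx$. We suppress the index $L$, let $L\to\infty$ and pass to subsequences freely. Note that $s\to\infty$ and $j-s\to\infty$.

\emph{Step 2: The blow-up at a peak.} Normalize $\nu^{x_1,s}$ so that $[-1,1]$ has mass one. Since $s$ is a peak, $[-2^p,2^p]$ then has mass at most $2^{\beta p+\gamma|p|}$ for all $p\in\Z$. By vague compactness we may assume that $\nu^{x_1,s}\rightsquigarrow\mu$, where
\begin{equation}\label{growth}
\mu([-1,1])\ge1,\qquad\mu(\{0\})=0,\qquad\mu((-2^p,2^p))\le2^{(\beta+\gamma)p}\quad(p\in\N).
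\end{equation}
The middle relation uses $\gamma<\beta$.

\emph{Step 3: Blow-ups at good points are symmetric.} Let $\bz=\bz_L$ be good at $s$, and assume $\nu^{z_1,s}\rightsquigarrow\mu'$. We show that $\mu'$ is invariant under $u\mapsto-u$. By (C2) we may assume that $\partial_ik(\bz)\to g_i\in(0,\infty)$ for $i=1,2,3$.

Suppose that $\nu^{z_a,s}\rightsquigarrow\tau$. By Lemma \ref{LA2}, also $(\rho^\bz_{ab})^{z_a,s}\rightsquigarrow\tau$. Put $u_a=2^s(y_a-z_a)$ and $u_b=2^s(y_b-z_b)$. Under $\Pi^\bz_{ab}$, both $\bz$ and the modified vector lie in $\Gamma$. So the mean value theorem gives
\[
|\partial_ak(\mathbf w)\,u_a+\partial_bk(\mathbf w)\,u_b|\le2^{s-j}
\]
for some $\mathbf w$ on the segment between them. It follows that $|u_a|\le C(1+|u_b|)$ and $|u_b|\le C(1+|u_a|)$. Since the derivatives are uniformly continuous, it also follows that $u_b+(g_a/g_b)u_a\to0$ uniformly for bounded $u_a$. Thus for each continuous $f$ with compact support there is $R<\infty$ such that, uniformly,
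\[
\big|f(u_b)-f\big(-(g_a/g_b)u_a\big)\big|\le o(1)\,1_{\{|u_a|\le R\}} .
\]
Therefore $(\rho^\bz_{ba})^{z_b,s}\rightsquigarrow\tau'$, where $\tau'$ is the image of $\tau$ under multiplication by $-g_a/g_b$. A second use of Lemma \ref{LA2} gives $\nu^{z_b,s}\rightsquigarrow\tau'$.

Apply this successively with $(a,b)=(1,2),(2,3),(3,1)$. Since
\[
\Big(-\frac{g_1}{g_2}\Big)\Big(-\frac{g_2}{g_3}\Big)\Big(-\frac{g_3}{g_1}\Big)=-1,
\]
the reflection of $\mu'$ is also a limit of $\nu^{z_1,s}$. It is therefore a multiple of $\mu'$. The two measures coincide on symmetric intervals, so the factor is one.

\emph{Step 4: Conclusion.} Step 3 with $\bz=\bx$ shows that $\mu$ is symmetric about $0$. By (\ref{growth}) its support contains a point $y\ne0$. Fix $p\in\N$ with $2^p/6>|y|+1$, and let $D$ be a cell of level $s-p$ chosen for $x_1$ according to (\ref{third}). By (i) and Lemma \ref{LA2} we have $\pi^{x_1,s}\rightsquigarrow\mu$. Hence, for $0<\varepsilon<1$,
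\[
\liminf_{L\to\infty}\PP\big(|2^s(Y_1-x_1)-y|<\varepsilon\;\big|\;Y_1\in D\big)\ge\frac{\mu((y-\varepsilon,y+\varepsilon))}{\mu([-2^p,2^p])}>0 .
\]
By (ii), the conditional probability that $\bY$ is not good tends to zero. So there are points $\bz$, good at $s$, with $2^s(z_1-x_1)\to y$. For these, $\nu^{z_1,s}\rightsquigarrow\mu(\cdot+y)$, and Step 3 shows that $\mu$ is symmetric about $y$ as well.

Thus $\mu$ is a non-zero measure with period $2|y|$, and its mass grows linearly. This contradicts (\ref{growth}), because $\beta+\gamma<1$.
\end{proof}

We use the proposition to attribute $\omega_j$ to a set that is dense at only a few scales. For $K\in\N$, call a Borel set $B\subseteq S$ \emph{$(j,K)$-thin} if
\begin{itemize}
\item[(T1)] $B$ is covered by at most $2^K2^{j\beta}P(B)$ intervals of length $2^{-j}$, and
\item[(T2)] for all $x\in B$ and $T\in\N$, the set $\{s\in\{0,\ldots,j\}:\theta^B_s(x)\ge2^{-T}\}$ is covered by $K$ blocks of $T$ consecutive integers.
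\end{itemize}
The property persists when $K$ is increased. If $B$ is $(j,K)$-thin, $B'\subseteq B$ and $P(B')\ge P(B)/2$, then $B'$ is $(j,K+1)$-thin.

\begin{lemma}\label{prune}
If $e(A)>0$, then $A$ contains a $(j,K)$-thin set $B$ with
\[
K\le C\Lambda(A)^2\quad\text{and}\quad e(B)\ge\big(1-1/\Lambda(A)\big)e(A).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\Lambda(A)$ and $\eta=2^{-l\Lambda}/(6l\Lambda)$. Let $B$ consist of the points $x\in A$ with the following two properties.
\begin{itemize}
\item[(a)] $A$ has at most $2lC_*\Lambda^2$ peaks at $x$ in $\{0,\ldots,j\}$.
\item[(b)] The interval $D=2^{-j}[i,i+1)$ containing $x$ satisfies $P(A\cap D)\ge\eta2^{-j\beta}$.
\end{itemize}
By Proposition \ref{peaks}, $Y_1$ violates (a) with probability at most $1/(2l\Lambda)$. A slice meets at most $3M$ of the intervals $2^{-j}[i,i+1)$. So by (\ref{dens}), $Y_1$ violates (b) with probability at most
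\[
\frac{3M\eta2^{-j\beta}P(A)^{l-1}}{P^l(\Gamma(A))}\le3\eta2^{l\Lambda}=\frac1{2l\Lambda}.
\]
Exchangeability gives $\PP(\bY\in B^l)\ge1-1/\Lambda$, which implies the bound on $e(B)$.

In particular $P(B)\ge e(B)\ge e(A)/2=2^{1-\Lambda}P(A)$. At most $\eta^{-1}2^{j\beta}P(A)$ intervals satisfy (b). Hence (T1) holds for some $K\le C\Lambda$.

For (T2), let $x\in B$, $0\le s\le j$ and $\theta^B_s(x)\ge2^{-T}$. Then also $\theta^A_s(x)\ge2^{-T}$. Let $p$ maximize $\theta_t^A(x)2^{-\gamma|t-s|}$ over $t\in\Z$. By the triangle inequality, $p$ is a peak of $A$ at $x$. Moreover $2^{-T}\le M2^{-\gamma|p-s|}$, so that $|p-s|\le CT$. Therefore $s$ lies within distance $CT$ of $0$, of $j$, or of a peak in $\{0,\ldots,j\}$. By (a), all such $s$ are covered by $C\Lambda^2$ blocks of length $T$.
\end{proof}

\begin{lemma}\label{select}
There is $C_0\in\N$ with the following property. For each $j\in\N_0$ there are an integer $\Lambda_j\ge2$ and a $(j,C_0\Lambda_j^2)$-thin set $B_j$ such that
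\[
\omega_j\le C_0\,2^{-\Lambda_j}P(B_j).
\]
\end{lemma}

\begin{proof}
Put $A_0=S$, and obtain $A_{i+1}$ from $A_i$ by Lemma \ref{prune}. Since $\Lambda(\cdot)\ge2$, there is a first index $i$ with $\Lambda(A_{i+1})\ge\Lambda(A_i)/2$. For this index, $\Lambda(A_{i-p})\ge2^{p+1}$ for $0\le p\le i$. Hence $B_j=A_{i+1}$ satisfies
\[
e(B_j)\ge e(S)\prod_{p\ge0}(1-2^{-p-1})\ge e(S)/4 .
\]
This set is $(j,K)$-thin with $K\le C\Lambda(A_i)^2\le4C\Lambda(B_j)^2$. Take $\Lambda_j=\lceil\Lambda(B_j)\rceil$, and use $\omega_j\le Ce(S)$ and $e(B_j)=2^{2-\Lambda(B_j)}P(B_j)$.
\end{proof}

The last ingredient says that thin sets belonging to different scales overlap very little.

\begin{lemma}\label{overlap}
For every $q\in\N_0$ there is a constant $b_q$ with the following property. If $J\subset\N_0$, $\#J\le N\in\N$, and $B_j$ is $(j,K)$-thin for each $j\in J$, then
\[
\sum_{j\in J}P(B_j)\le b_qK^{2q}\,\log^{(q)}(N)\;P\Big(\bigcup_{j\in J}B_j\Big).
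\]
\end{lemma}

\begin{proof}
For $q=0$ take $b_0=1$. Assume the assertion for $q$. Let $\Sigma$ be the sum on the left, and put $T=K+2+\lceil\log_2N\rceil$. For $i<j$ in $J$ define
\[
R_{ij}=\{x\in B_i\cap B_j:\theta_i^{B_j}(x)<2^{-T}\}.
\]
An interval $I$ of length $2^{-i}$ that meets $R_{ij}$ satisfies $P(B_j\cap I)<2^{-T-i\beta}$. So (T1) for $B_i$ gives $P(R_{ij})\le2^{K-T}P(B_i)$. The sets $B_j'=B_j\setminus\bigcup_{i<j}R_{ij}$ therefore satisfy
\[
\sum_{j\in J}P(B_j\setminus B_j')\le N2^{K-T}\Sigma\le\Sigma/4 .
\]
Let $J'=\{j\in J:P(B_j')\ge P(B_j)/2\}$. The indices outside $J'$ contribute at most $\Sigma/2$ to $\Sigma$. Hence $\sum_{j\in J'}P(B_j')\ge\Sigma/4$. For $j\in J'$ the set $B_j'$ is $(j,K+1)$-thin.

Divide $\N_0$ into the windows $W_p=\{pT,\ldots,(p+1)T-1\}$, and put $G_p=\bigcup_{j\in J'\cap W_p}B_j'$. Let $x\in\bigcup_pG_p$, and let $j\in J'$ be the largest index with $x\in B_j'$. Every other index $i\in J'$ with $x\in B_i'$ satisfies $\theta_i^{B_j}(x)\ge2^{-T}$, because $x\notin R_{ij}$. By (T2), the point $x$ thus lies in at most $2K+1\le3K$ of the sets $G_p$. The induction hypothesis, applied in each window, gives
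\[
\frac\Sigma4\le b_q(K+1)^{2q}\log^{(q)}(T)\sum_pP(G_p)\le3K\,b_q(K+1)^{2q}\log^{(q)}(T)\,P\Big(\bigcup_{j\in J}B_j\Big).
\]
Finally, $T\le6K\log^{(1)}N$, and $\log^{(q)}(xy)\le x\log^{(q)}y$ for $x,y\ge1$. So $\log^{(q)}T\le6K\log^{(q+1)}N$, and the assertion holds for $q+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conc}]
Take $B_j$ and $\Lambda_j$ from Lemma \ref{select}. Group the indices by the value of $\Lambda_j$, and apply Lemma \ref{overlap} to each group. This gives
\[
\sum_{j\in J}\omega_j\le C_0\sum_{\Lambda=2}^\infty2^{-\Lambda}\sum_{j\in J:\,\Lambda_j=\Lambda}P(B_j)\le C_0b_q\log^{(q)}(\#J)\sum_{\Lambda=2}^\infty2^{-\Lambda}(C_0\Lambda^2)^{2q},
\]
and the last series converges.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{conc}, $Q(t)=o(t^\beta)$ as $t\downarrow0$, and
\[
\sup_{x\in\R}\EE|k(\bX)-x|^{-\beta}<\infty .
\]
\end{corollary}

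\begin{proof}
By Theorem \ref{conc}, only finitely many $\omega_j$ exceed a given positive number, and the $N$-th largest is $O(N^{-1}\log N)$. Since $l-1\ge2$, the series $\sum_j\omega_j^{l-1}=\sum_j2^{j\beta}Q(2^{-j})$ converges. The first assertion follows by monotonicity of $Q$. The second follows from $\EE|k(\bX)-x|^{-\beta}\le1+2\sum_j2^{(j+1)\beta}Q(2^{-j})$.
\end{proof}

\section{Lower bounds for the normalizing sequences}

The link between $Q$ and the minimizers holds in every degree and requires no limit law.

\begin{lemma}\label{rateQ}
Let $(P,k,\phi)$ be admissible with $l\ge1$, and let $(a_n)$ be a positive null sequence. If $\sqrt n\,Q(a_n)\to0$ along a subsequence, then $|m_n-m|/a_n\to\infty$ in probability along that subsequence.
\end{lemma}

\begin{proof}
The function $V_n=D^+U_n$ is increasing, and $\EE V_n(t)=V(t)$. If $|m_n-m|<t$, then $V_n(m-t)\le0\le V_n(m+t)$ by convexity, and so
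\[
|V_n(m)|\le V_n(m+t)-V_n(m-t).
\]
By Lemma \ref{LA3} the right side has expectation at most $CQ(t)$ for $t\le1$. Take $t=xa_n$ with $x\in\N$, and note that $Q(xa_n)\le xQ(a_n)$. For $\varepsilon>0$ and large $n$, Markov's inequality gives
\[
\PP(|m_n-m|<xa_n)\le\PP(\sqrt n\,|V_n(m)|\le\varepsilon)+Cx\sqrt n\,Q(a_n)/\varepsilon .
\]
By Hoeffding's central limit theorem \cite{Hoeffding}, $\sqrt n\,V_n(m)$ converges in law to $N(0,l^2\zeta)$, and $\zeta>0$. Let $n\to\infty$ along the subsequence, and then let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}\label{lower}
Let $(P,k,\phi)$ be admissible with $l\ge3$. Then (\ref{never}) holds. If $(a_n)$ is any positive null sequence with $m_n-m=O_\PP(a_n)$, then for every $q\in\N$
\begin{equation}\label{nec}
\sum_{n\le N}\frac1n\big(\sqrt n\,a_n^\beta\big)^{-1/(l-1)}=O\big(\log^{(q)}N\big),\qquad N\to\infty .
\end{equation}
\end{theorem}

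\begin{proof}
By Corollary \ref{cor}, $\sqrt n\,Q(n^{-1/(2\beta)})\to0$. So Lemma \ref{rateQ} gives (\ref{never}).

Now let $m_n-m=O_\PP(a_n)$. By the same lemma there are $c>0$ and $n_0$ such that $a_n\le1$ and $\sqrt n\,Q(a_n)\ge c$ for $n\ge n_0$. For these $n$ define $j(n)\in\N_0$ by $2^{-j(n)-1}<a_n\le2^{-j(n)}$. If $j(n)=j$, then $n\ge c^2Q(2^{-j})^{-2}$. Consequently
\[
\sum_{n:\,j(n)=j}\frac1n\big(\sqrt n\,a_n^\beta\big)^{-1/(l-1)}\le C\,2^{j\beta/(l-1)}\sum_{n\ge c^2Q(2^{-j})^{-2}}n^{-1-\frac1{2(l-1)}}\le C'\omega_j .
\]
Apply Theorem \ref{conc} to $J=\{j(n):n_0\le n\le N\}$, which has at most $N$ elements.
\end{proof}

\section{Distributions in the domains of attraction}

We now show that the test (\ref{test}) is sufficient. Arithmetic progressions are the usual examples of sets whose sums concentrate. We superpose a group of them for each dyadic scale, and shift the groups at random so that different scales do not interfere. For the standard facts on regular variation used below, see \cite[Chapter 1]{BGT}.

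\begin{proposition}\label{build}
Let $l\ge2$. Let $v_+$ and $v_-$ be positive functions, regularly varying at $0$ with index $\alpha\in(0,1)$, such that
\begin{equation}\label{dini}
\sum_j\big(2^{j\beta}v_\pm(2^{-j})\big)^{1/(l-1)}<\infty .
\end{equation}
Then there is an absolutely continuous $P\in\mathcal P_\beta$ with compact support such that $P^{*l}((-\infty,0])=1/2$ and
\[
P^{*l}((0,t])\sim v_+(t),\qquad P^{*l}([-t,0))\sim v_-(t),\qquad t\downarrow0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Parameters.} We use labels $\lambda=(j,\pm)$ with $j\ge j_0$. Put $r_j=2^{-j}$ and $p_\lambda=(1-2^{-\alpha})v_\pm(r_j)$. By (\ref{dini}) we can choose $\eta_j\downarrow0$ with $1/j\le\eta_j\le1$ such that, with $d_j=\eta_jr_j$, the numbers
\[
u_\lambda=(p_\lambda d_j^{-\beta})^{1/(l-1)}
\]
are summable. Define
\[
N_\lambda=\lceil u_\lambda d_j^{-\beta}\rceil,\qquad w_\lambda=\big(p_\lambda N_\lambda/(l-1)!\big)^{1/l}.
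\]
From $p_\lambda=u_\lambda^{l-1}d_j^\beta$ we obtain
\begin{equation}\label{wN}
w_\lambda\le u_\lambda+p_\lambda^{1/l},\qquad w_\lambda/N_\lambda\le d_j^\beta .
\end{equation}
Thus $\sum_\lambda w_\lambda<\infty$. Also $N_\lambda=O(j^\beta2^{j\beta})$, so that $N_\lambda r_j\to0$. Choose $j_0$ so large that $lr_j\le1/(2N_\lambda)$ for all labels, and that $W=l\sum_\lambda w_\lambda<1-2^{-1/l}$.

\emph{Step 2: The pieces.} For each label take independent random variables $Z_{\lambda,i}$ and $\xi_{\lambda,i}$, $1\le i\le l$, as follows.
\begin{itemize}
\item $Z_{\lambda,i}$ is uniform on $\{0,\ldots,N_\lambda-1\}$ for $i<l$, and $-Z_{\lambda,l}$ is uniform on $\{0,\ldots,lN_\lambda-1\}$.
\item $\xi_{\lambda,1}$ has density proportional to $t^{\alpha-1}$ on $(r_j/2,r_j]$, and $\xi_{\lambda,i}$ is uniform on $(0,d_j]$ for $i\ge2$.
\end{itemize}
The sum $Z_\lambda=\sum_iZ_{\lambda,i}$ takes each value with probability at most $1/(lN_\lambda)$, with equality for the value $0$. Shifts $c_{\lambda,i}\in[0,1]$, $i<l$, will be chosen below, and we set $c_{\lambda,l}=-\sum_{i<l}c_{\lambda,i}$. Let $\mu_{\lambda,i}$ be $w_\lambda$ times the law of
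\[
c_{\lambda,i}+Z_{\lambda,i}/N_\lambda\pm\xi_{\lambda,i},
\]
where the sign is that of the label. Then $\mu=\sum_{\lambda,i}\mu_{\lambda,i}$ is absolutely continuous, has compact support and has mass $W$.

Each $\mu_{\lambda,i}$ consists of disjoint blocks with spacing $1/N_\lambda$. By (\ref{wN}), a block has mass at most $w_\lambda/N_\lambda\le d_j^\beta$ and density at most $4d_j^{\beta-1}$. An interval $I$ of length $t$ meets at most $tN_\lambda+3$ blocks. Therefore
\[
\mu_{\lambda,i}(I)\le w_\lambda t+12\min\{d_j^\beta,\;td_j^{\beta-1}\}.
\]
Since $d_{j+1}\le d_j/2$, summation over the labels gives $\mu(I)\le Ct^\beta$, whatever the shifts are.

\emph{Step 3: The shifts.} Expand $\mu^{*l}$ into convolutions of $l$ pieces. Call a term \emph{matched} if its factors are $\mu_{\lambda,1},\ldots,\mu_{\lambda,l}$ in some order, for one label $\lambda$. Let $\mu_{\rm u}$ be the sum of the unmatched terms.

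If $\mu_{\lambda,i}$ occurs $n_{\lambda,i}$ times in a term, then the total shift of that term is
\[
\sum_\lambda\sum_{i<l}(n_{\lambda,i}-n_{\lambda,l})c_{\lambda,i}.
\]
All coefficients vanish only for matched terms. Let the $c_{\lambda,i}$, $i<l$, be independent and uniform on $[0,1]$. The total shift of an unmatched term then has a density bounded by one, and hence $\EE\mu_{\rm u}([-t,t])\le2t$. It follows that $\sum_{s\ge1}s^{-2}2^s\mu_{\rm u}([-2^{-s},2^{-s}])<\infty$ almost surely. We may therefore fix shifts for which
\[
\mu_{\rm u}([-t,t])=O\big(t\log^2(1/t)\big)=o(v_\pm(t)).
\]
The last relation uses $\alpha<1$.

\emph{Step 4: The matched terms.} The matched terms with label $\lambda$ add up to $l!\,w_\lambda^l$ times the law of $Z_\lambda/N_\lambda\pm\xi_\lambda$, where $\xi_\lambda=\sum_i\xi_{\lambda,i}\le1/(2N_\lambda)$. A value $z\ne0$ of $Z_\lambda$ contributes to $[-t,t]$ only if $|z|\le2N_\lambda t$. So all such values together contribute at most $Ct\sum_\lambda w_\lambda^l=O(t)$.

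The value $z=0$ contributes exactly $p_\lambda$ times the law of $\pm\xi_\lambda$. Consider
\[
G_\pm(t)=\sum_jp_{(j,\pm)}\PP(\xi_{(j,\pm),1}\le t).
\]
On $(r_j/2,r_j]$ this function has density $\alpha t^{\alpha-1}r_j^{-\alpha}v_\pm(r_j)$. By the uniform convergence theorem, the density is asymptotic to $\alpha v_\pm(t)/t$. Karamata's theorem thus gives $G_\pm\sim v_\pm$. Moreover $\xi_{\lambda,1}\le\xi_\lambda\le(1+2l\eta_j)\xi_{\lambda,1}$, and only labels with $r_j<2t$ contribute. Hence
\[
G_\pm\big((1-o(1))t\big)\le\sum_jp_{(j,\pm)}\PP(\xi_{(j,\pm)}\le t)\le G_\pm(t).
\]
Together with Step 3 this shows that $\mu^{*l}((0,t])\sim v_+(t)$ and $\mu^{*l}([-t,0))\sim v_-(t)$.

\emph{Step 5: Centering.} Let $P$ be $\mu$ plus $1-W$ times the uniform law on $[y,y+1]$. Then $P\in\mathcal P_\beta$. The measure $P^{*l}-\mu^{*l}$ has a bounded density, so the asymptotics of Step 4 hold for $P^{*l}$. The number $P^{*l}((-\infty,0])$ is continuous in $y$. Since $(1-W)^l>1/2$, it is larger than $1/2$ for $y=-1$ and smaller than $1/2$ for $y=0$. Choose $y$ so that it equals $1/2$.
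\end{proof}

\begin{theorem}\label{constr}
Let $l\ge2$ and $0<\alpha<1$. Let $(a_n)$ be regularly varying with index $-1/(2\alpha)$ and satisfy (\ref{test}). Then statement (2) of Theorem \ref{main} holds for $(a_n)$.
\end{theorem}

\begin{proof}
By asymptotic inversion there is a function $v$, regularly varying at $0$ with index $\alpha$, such that $v(a_n)\sim n^{-1/2}$. Consider the integers $n$ with $2^{-j-1}<a_n\le2^{-j}$. For these, $(\sqrt n\,a_n^\beta)^{-1}$ is comparable to $2^{j\beta}v(2^{-j})$. Since $a_{n+1}/a_n\to1$, there are $n_j$ with $a_{n_j}\sim\frac342^{-j}$. For a small fixed $\varepsilon>0$ and large $j$, all $n\in[n_j,(1+\varepsilon)n_j]$ are among the integers considered. So the sum of their reciprocals is bounded away from zero, and (\ref{test}) implies (\ref{dini}) for $v$.

Choose a slowly varying function $g$ with $g(t)\to\infty$ as $t\downarrow0$, growing so slowly that $gv$ still satisfies (\ref{dini}). Put $v_\pm=c_\pm v$ if $c_\pm<\infty$, and $v_\pm=gv$ otherwise. Take $P$ from Proposition \ref{build}. For the Hodges--Lehmann estimator we have $V(t)=P^{*l}((-\infty,lt])-1/2$, whose only zero is $m=0$. Moreover
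\[
\sqrt n\,V(\pm a_nx)\to\pm c_\pm(lx)^\alpha\qquad\text{for all }x>0 .
\]
By Ferger's criterion (\ref{ferger}), the law of $m_n/a_n$ converges to $x\mapsto H(l\sigma^{-1/\alpha}x)$. The estimator is scale equivariant, and $\mathcal P_\beta$ is invariant under scaling. Multiplying the observations by $l\sigma^{-1/\alpha}$ therefore produces the limit $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Relation (\ref{never}) is part of Theorem \ref{lower}. Theorem \ref{constr} shows that (3) implies (2), and (2) clearly implies (1).

Suppose that (3) fails. For sequences (\ref{scale}), the series (\ref{test}) is a Bertrand series. Since it diverges, its terms are eventually at least $(n\prod_{i=1}^p\log^{(i)}n)^{-1}$. Its partial sums are therefore at least $(1+o(1))\log^{(p+1)}N$. This violates (\ref{nec}) for $q=p+2$, so (1) fails.
\end{proof}

\begin{remark}\label{rem}
For each $\kappa>l-1$, Proposition \ref{build} applies to $v_\pm(t)=t^\beta(\log(1/t))^{-\kappa}$. For the arithmetic mean it yields $2^{j\beta}Q(2^{-j})\ge cj^{-\kappa}$. Hence Theorem \ref{conc} is false for every exponent smaller than $1/(l-1)$.

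Theorems \ref{lower} and \ref{constr} leave one case open among the regularly varying sequences with index below $-1/2$. This is the case in which the series (\ref{test}) diverges more slowly than every iterated logarithm. We do not decide it.
\end{remark}

\section{Examples}

By Lemma \ref{rateQ} and $Q(t)=O(t^\beta)$, tightness requires $\liminf\sqrt n\,a_n^\beta>0$ in every degree. The first two examples show that this bound is attained for $l\le2$.

\begin{example}[\textbf{sample median}]\label{ex1}
Let $l=1$, and let $P$ have density $\frac\beta2|x|^{\beta-1}$ on $[-1,1]$. Then $P\in\mathcal P_\beta$ and $V(t)=\frac12\operatorname{sign}(t)|t|^\beta$ for $|t|\le1$. By (\ref{ferger}), the law of $n^{1/(2\beta)}m_n$ converges to (\ref{H}) with $\alpha=\beta$ and $c_-=c_+=1$. This is Smirnov's classical situation.
\end{example}

\begin{example}[\textbf{Hodges--Lehmann estimator of degree two}]\label{ex2}
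We combine the symmetry used in \cite[Example 4.4]{RS} with the renewal method of Lalley \cite{Lalley}. Choose $\rho_1,\rho_2\in(0,1)$ such that $\rho_1^\beta+\rho_2^\beta=1$ and $\log\rho_1/\log\rho_2$ is irrational. Then $\rho_1+\rho_2<1$. Consider the self-similar law on $[0,1]$ for the maps $x\mapsto\rho_1x$ and $x\mapsto1-\rho_2+\rho_2x$ with weights $\rho_1^\beta$ and $\rho_2^\beta$. It belongs to $\mathcal P_\beta$, see Hutchinson \cite{Hutchinson}.

Let $\xi,\xi'$ be independent with this law. Put $G(t)=\PP(|\xi-\xi'|\le t)$ and $g(u)=\exp(\beta u)G(\exp(-u))$. Distinguishing whether $\xi$ and $\xi'$ fall into the same one of the two first-level intervals, we obtain
\[
g(u)=\rho_1^\beta g(u+\log\rho_1)+\rho_2^\beta g(u+\log\rho_2)+z(u).
\]
Here $z$ is continuous and satisfies $0\le z(u)\le\exp(\beta u)$. It vanishes for large $u$, but not identically. So $z$ is directly Riemann integrable with positive integral. The function $g$ is bounded and vanishes at $-\infty$. The non-arithmetic key renewal theorem \cite[Chapter XI]{Feller} therefore gives $g(u)\to c\in(0,\infty)$ as $u\to\infty$. In other words, $G(t)\sim ct^\beta$.

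Let $X_1$ be $2+\xi$ multiplied by an independent fair sign. Then $P\in\mathcal P_\beta$, and $V(t)=\frac14\operatorname{sign}(t)G(2|t|)$ for $|t|<2$. By (\ref{ferger}), the law of $n^{1/(2\beta)}m_n$ converges to (\ref{H}) with $\alpha=\beta$ and $c_-=c_+<\infty$.
\end{example}

\begin{example}[\textbf{other losses and kernels}]
Condition (C3) holds on $S=\R$ for all quantile losses and for Huber's loss. On bounded intervals it also holds for $\phi(t)=|t|^p$, $p\ge1$. Condition (C2) holds for the geometric mean, the harmonic mean and all other power means on a compact subinterval of $(0,\infty)$. In degree $l\ge3$, none of the resulting estimators satisfies
\[
m_n-m=O_\PP\big((n^{-1/2}\log^{l-1}n)^{1/\beta}\big)
\]
for any $P\in\mathcal P_\beta$ on $S$.
\end{example}

\begin{example}[\textbf{the numbers $\omega_j$ need not be summable}]\label{ex4}
Let $l\ge3$ and let $k$ be the arithmetic mean. Starting from $[0,1]$, replace each interval $I$ by $N_I\ge2$ closed subintervals of length $r_I=|I|N_I^{-1/\beta}$. Place their left endpoints at spacing $|I|/N_I$, beginning at the left endpoint of $I$. Choose the $N_I$ successively so large that $r_I\le|I|/(2N_I)$ and that the integers $j(I)=\lfloor\log_2(1/r_I)\rfloor$ are all distinct. Let $P$ give mass $|I|^\beta$ to each interval $I$ of the construction.

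To check (C1), let $I'$ be an interval of positive mass, and let $I$ be the smallest construction interval containing $I'\cap\operatorname{supp}P$. We may assume $I'\subseteq I$. Then $I'$ meets $p\ge2$ children of $I$, so $|I'|\ge p|I|/(4N_I)$. Hence
\[
P(I')\le p|I|^\beta/N_I\le4|I|^{\beta-1}|I'|\le4|I'|^\beta .
\]

On the event $\bX\in I^l$, the mean lies almost surely in one of at most $lN_I$ intervals of length $r_I$. Therefore
\[
Q(r_I)\ge\frac{|I|^{l\beta}}{lN_I}=\frac{|I|^{(l-1)\beta}r_I^\beta}l ,
\]
and $\omega_{j(I)}\ge c|I|^\beta$ with a constant $c>0$. Each generation contributes at least $c$ to $\sum_j\omega_j$, so this series diverges.
\end{example}

\section{Appendix}

The first two lemmas concern the notion of agreement introduced in Section 2.

\begin{lemma}\label{LA1}
For probability measures $\rho,\nu$ on $\R$ and $L\in\N$,
\[
\sum_{s\ge L}\rho\{x:\rho\text{ and }\nu\text{ do not $L$-agree at }(x,s)\}\le8L^3(L+1)\KL(\rho\|\nu).
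\]
\end{lemma}

\begin{proof}
We may assume $\KL(\rho\|\nu)<\infty$. Then $\rho(D)>0$ implies $\nu(D)>0$, and cells with $\rho(D)=0$ can be ignored. Fix one grid, and let $h_s$ be the relative entropy of $\rho$ with respect to $\nu$ on the partition of level $s$. The sequence $(h_s)$ is increasing, and $0\le h_s\le\KL(\rho\|\nu)$.

Let $s-L\le s'\le s$, and let $\Delta_D$ be the left side of (\ref{agree}). Pinsker's inequality and the chain rule give
\[
\sum_{D\text{ of level }s'}\rho(D)\Delta_D^2\le2(h_{s+L}-h_{s'})\le2(h_{s+L}-h_{s-L}).
\]
So the cells of level $s'$ that violate (\ref{agree}) have total $\rho$-mass at most $2L^2(h_{s+L}-h_{s-L})$. There are $L+1$ values of $s'$ and two grids, and $\sum_{s\ge L}(h_{s+L}-h_{s-L})\le2L\,\KL(\rho\|\nu)$.
\end{proof}

\begin{lemma}\label{LA2}
Let $L\to\infty$ along a sequence, and suppose that $\rho_L$ and $\nu_L$ $L$-agree at $(x_L,s_L)$. If $\nu_L^{x_L,s_L}\rightsquigarrow\mu$, then $\rho_L^{x_L,s_L}\rightsquigarrow\mu$.
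\end{lemma}

\begin{proof}
Fix a Lipschitz function $f_0\ge0$ with compact support and $\mu(f_0)>0$. Let $f$ be any Lipschitz function with compact support. Choose $p\in\N$ such that both supports lie in $(-2^p/6,2^p/6)$. For $L\ge p$ let $D_L$ be a cell of level $s_L-p$ chosen for $x_L$ according to (\ref{third}). Let $\rho_L'$ and $\nu_L'$ be the images of $\rho_L(\cdot\mid D_L)$ and $\nu_L(\cdot\mid D_L)$ under $y\mapsto2^{s_L}(y-x_L)$.

By (\ref{agree}), $\rho_L'(f)-\nu_L'(f)\to0$, and the same holds for $f_0$. The image of $D_L$ contains both supports and lies in $[-2^p,2^p]$. Hence
\[
\frac{\nu_L'(f)}{\nu_L'(f_0)}\to\frac{\mu(f)}{\mu(f_0)},\qquad\liminf\nu_L'(f_0)\ge\frac{\mu(f_0)}{\mu([-2^p,2^p])}>0 .
\]
It follows that
\[
\frac{\rho_L^{x_L,s_L}(f)}{\rho_L^{x_L,s_L}(f_0)}=\frac{\rho_L'(f)}{\rho_L'(f_0)}\to\frac{\mu(f)}{\mu(f_0)} .
\]
This is the required vague convergence, with $c_L=\mu(f_0)/\rho_L^{x_L,s_L}(f_0)$.
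\end{proof}

The last lemma places admissible triples within the non-degenerate theory of \cite{Ferger}.

\begin{lemma}\label{LA3}
Let $(P,k,\phi)$ be admissible with $l\ge1$. Then $V$ is continuous and has a zero. For every zero $m$ one has $\zeta>0$, and there is a constant $C$ with
\[
V(m+t)-V(m-t)\le CQ(t),\qquad0<t\le1 .
\]
\end{lemma}

\begin{proof}
For $x\in\R$ and $0<t\le1$, Fubini's theorem gives
\[
V(x+t)-V(x-t)=\int\PP\big(x-t-y<k(\bX)\le x+t-y\big)\,d\varphi(y).
\]
The integrand is at most $2Q(t)$. If $\phi$ is Lipschitz, then $d\varphi$ is a finite measure. If $S$ is bounded, then the integrand vanishes outside a bounded set that does not depend on $t$. In both cases the integral is at most $C(x)Q(t)$. Since $Q(t)=O(t^\beta)$, the function $V$ is continuous and $k(\bX)$ has no atoms. By (C3), $\varphi$ is negative on $(-\infty,0)$ and positive on $(0,\infty)$. So $V$ takes both signs, by monotone convergence, and has a zero.

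Put $\psi(\bx)=\varphi(m-k(\bx))$ and $\psi_1(x)=\EE\psi(x,X_2,\ldots,X_l)$. Let $\bX'$ be an independent copy of $\bX$. Since $\psi$ is decreasing in its first argument,
\[
\EE|\psi(X_1,X_2,\ldots,X_l)-\psi(X_1',X_2,\ldots,X_l)|=\EE|\psi_1(X_1)-\psi_1(X_1')| .
\]
If $\zeta=0$, the right side vanishes. By symmetry we can then replace the coordinates one at a time, and obtain $\psi(\bX)=\psi(\bX')$ almost surely. Hence $\psi(\bX)=V(m)=0$ almost surely. This forces $k(\bX)=m$ almost surely, which is impossible because $k(\bX)$ has no atoms.
\end{proof}

\end{document}
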